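\documentclass[12pt]{elsarticle}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\fin}{\hfill$\triangleleft$}

\begin{document}
\begin{frontmatter}

\title{On the Convergence of the DREM-Based Virtual Output Filter:\\
A Direct Proof Without Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A probing signal of small period $\eps$ leaves a ripple in the output of a nonlinear system, and the amplitude of this ripple is known as the virtual output. A filter that recovers it exponentially fast, up to an error of order $\eps$, was introduced in [Yi \emph{et al.}, 2020]. The existing proof combines second-order averaging, a lemma on moving averages, a converse Lyapunov theorem and a perturbation lemma. We give a short proof that uses only the chain rule and the solution formula for a first-order linear equation. It applies when the state is bounded and the nominal input is bounded and Lipschitz, uniformly in $\eps$. The condition on the input makes precise a smoothness requirement that is implicit in the original argument. For every gain $\gamma=\kappa/\eps$ we obtain the ultimate bound $K(\kappa)\eps$, with $K$ explicit. Examples show that a condition on the input is needed, and that $K$ cannot be taken independent of $\kappa$ as $\kappa\to\infty$.
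\end{abstract}

\begin{keyword}
Signal Injection; Virtual Outputs; Gradient Estimators; Nonlinear Systems.
\end{keyword}
\end{frontmatter}

\section{Introduction}

When the sensors of a plant say too little about its state, more can often be learned by adding a fast periodic signal to the input and examining the response. Electrical motors at low speed and magnetic levitation systems are familiar cases: the ripple in the measured current reveals the position of the moving part \cite{YIcdc,YIpmsm}. A general description of this effect was given by Combes \emph{et al.} \cite{COM}. Using second-order averaging \cite{SAN}, they identified the amplitude of the ripple with a Lie derivative of the output map, which they named the virtual output, and they estimated it with sliding averages.

Yi, Ortega, Siguerdidjane, Machado and Zhang \cite{YI} designed a different estimator, based on dynamic regressor extension and mixing (DREM) \cite{ARA}. Their main result, \cite[Proposition 3]{YI}, states that for bounded trajectories, probing period $\eps$ and adaptation gain $\gamma>\gamma_\star/\eps$, the estimation error converges exponentially to a set of size $\calo(\eps)$. The proof has three stages. The output is first expanded around the trajectory of an averaged system. A lemma from \cite{COM} then turns this expansion into a perturbed linear regression. Finally, time is rescaled, and a converse Lyapunov theorem and a perturbation lemma \cite{KHA} are applied to the error equation. The other proofs that we know, for the levitated ball \cite{YIcdc} and for motors \cite{YIpmsm}, outline a similar route. The later demodulator of \cite{SUR} is a different estimator, and its analysis also starts from averaging.

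The contribution of this note is a proof that needs none of these tools. It rests on two remarks. First, the filter only looks at the last two periods of the output. On such a window the \emph{actual} output equals, to second order, an affine function of time plus the ripple, and the filter removes affine functions exactly. An averaged system is therefore unnecessary. Second, the error equation has a scalar periodic coefficient, so it can be solved explicitly.

\medskip\noindent\textbf{Caveat.} Two points are left implicit in the statement of \cite{YI}, and we make them explicit. The first is the smoothness of the nominal input, which we take to be bounded and Lipschitz. The second is the dependence of the $\calo(\eps)$ constant on the gain. We cover every gain, with a constant that depends on the product $\gamma\eps$. If the statement is read as giving one constant for all $\gamma>\gamma_\star/\eps$, then it is false, as Proposition \ref{pro2} shows.

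\medskip
Section \ref{sec2} recalls the setting and the filter. The whole proof is contained in Subsections \ref{sub31} and \ref{sub32}. Section \ref{sec4}, which the proof does not use, treats unbounded values of $\gamma\eps$, and Section \ref{sec5} concludes.

\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm of a signal, and $\nabla h^\top$ for the Jacobian of $h$. Derivatives of Lipschitz signals are understood almost everywhere.

\section{Preliminaries}\label{sec2}

\subsection{Signal injection and the virtual output}

The plant and its input are
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad u=u_C+s(t/\eps)\,\mathfrak b,
\end{equation}
with $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $u\in\mathbb R^p$. The maps $f,g$ are $C^1$ and $h$ is $C^2$. Here $u_C$ is the nominal input, $\mathfrak b\in\mathbb R^p$ is constant and $\eps\in(0,1)$. The probing signal $s$ is bounded, measurable and $1$-periodic, has zero mean, and does not vanish almost everywhere. The virtual output is
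\[
y_v:=\nabla h^\top(x)\,g(x)\,\mathfrak b .
\]
Let $S_0$ be the primitive of $s$ with zero mean, and set $S(t):=S_0(t/\eps)$ and $\sigma:=\int_0^1S_0^2>0$. Then $S$ is $\eps$-periodic and
\begin{equation}\label{S}
\eps\dot S(t)=s(t/\eps),\qquad
\int_t^{t+\eps}S(\tau)\,d\tau=0,\qquad
\int_t^{t+\eps}S^2(\tau)\,d\tau=\eps\sigma .
\end{equation}

\subsection{The DREM-based filter}

Define the linear operator
\[
\calg[v](t):=v(t-\eps)-\frac1{2\eps}\int_{t-2\eps}^t v(\tau)\,d\tau ,
\]
which is denoted $\mathcal D_\eps-\mathcal Z_{2\eps}$ in \cite{YI}. The estimator of \cite{YI} is
\begin{equation}\label{est}
Y=\calg[y],\qquad
\dot{\hat\theta}_2=\gamma S\,\big(Y-S\hat\theta_2\big),\qquad
\hat y_v=\hat\theta_2/\eps .
\end{equation}
The delay lines may be initialized with any bounded signals. For $t\ge2\eps$ this choice acts only through the value $\hat\theta_2(2\eps)$. We denote the estimation error by $\tilde y_v:=\hat y_v-y_v$.

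\section{A Direct Proof of Convergence}\label{sec3}

\subsection{A regression along the actual trajectory}\label{sub31}

The first assumption collects the hypotheses of \cite[Proposition 3]{YI}. The second spells out the smoothness of $u_C$; see Remark \textbf{R2}. All bounds in both are independent of $\eps$.

\begin{assumption}\label{as1}\rm
The state $x$ is bounded on $[0,\infty)$, and $|\dot y_v|\le c_v$. \fin
\end{assumption}

\begin{assumption}\label{as2}\rm
The signal $u_C$ is bounded and Lipschitz on $[0,\infty)$. \fin
\end{assumption}

By the chain rule and \eqref{S},
\begin{equation}\label{doty}
\dot y=a+\eps\dot S\,y_v,\qquad a:=\nabla h^\top(x)\,[f(x)+g(x)u_C].
\end{equation}
Since $x$ and $u$ are bounded, so is $\dot x$. Hence $a$ is Lipschitz in time, with a constant $c_a$ independent of $\eps$. Put $L:=c_a+\|s\|c_v$.

\begin{lemma}\label{lem}\rm
Under Assumptions \ref{as1} and \ref{as2}, the signal $r:=Y/\eps-Sy_v$ satisfies $|r(t)|\le L\eps$ for all $t\ge2\eps$. \fin
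\end{lemma}

\begin{pf}
Fix $t$, and for $\tau\in[t-2\eps,t]$ let
\[
v(\tau):=y(\tau)-\tau\,a(t)-\eps S(\tau)\,y_v(t).
\]
The operator $\calg$ annihilates $\tau\mapsto\tau$, whose mean over the window is its value at the midpoint. It leaves $S$ unchanged, because $S$ is $\eps$-periodic with zero mean. Thus $\calg[v](t)=\eps r(t)$. On the other hand, \eqref{doty} gives
\[
|\dot v(\tau)|=\big|a(\tau)-a(t)+s(\tau/\eps)\,[y_v(\tau)-y_v(t)]\big|\le 2L\eps .
\]
Therefore
\[
\eps|r(t)|\le\frac1{2\eps}\int_{t-2\eps}^t|v(t-\eps)-v(\tau)|\,d\tau
\le L\int_{t-2\eps}^t|t-\eps-\tau|\,d\tau=L\eps^2 .
\]
\end{pf}

\subsection{Convergence of the estimator}\label{sub32}

We can now state and prove the main result of \cite{YI}, with explicit constants.

\begin{proposition}\label{pro1}\rm
Consider \eqref{sys} and \eqref{est} under Assumptions \ref{as1} and \ref{as2}. Let $\eps\in(0,1)$ and $\gamma>0$ be arbitrary, and set $\kappa:=\gamma\eps$. For every initial condition of the filter and all $t\ge2\eps$,
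\begin{equation}\label{main}
|\tilde y_v(t)|\le e^{-\gamma\sigma(t-3\eps)}\,|\tilde y_v(2\eps)|+K(\kappa)\,\eps,
\qquad
K(\kappa):=\frac{c_v+\kappa L\|S_0\|}{1-e^{-\kappa\sigma}} .
\end{equation}
In particular, for any $\gamma_\star>0$ and any gain $\gamma=\kappa/\eps$ with fixed $\kappa>\gamma_\star$, the error converges globally and exponentially to a ball of radius $\calo(\eps)$. The constant is uniform when $\kappa$ ranges over a bounded subset of $(\gamma_\star,\infty)$. \fin
\end{proposition}

\begin{pf}
Substituting $Y=\eps(Sy_v+r)$ in \eqref{est} gives
\begin{equation}\label{err}
\dot{\tilde y}_v=-\gamma S^2\tilde y_v+\gamma Sr-\dot y_v .
\end{equation}
With $\Phi(t,\tau):=\exp\big(-\gamma\int_\tau^tS^2\big)$, the solution is
\begin{equation}\label{voc}
\tilde y_v(t)=\Phi(t,2\eps)\,\tilde y_v(2\eps)
+\int_{2\eps}^t\Phi(t,\tau)\,\big[\gamma Sr-\dot y_v\big](\tau)\,d\tau .
\end{equation}
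By \eqref{S}, each full period in $[\tau,t]$ contributes to $\Phi$ the factor $\rho:=e^{-\kappa\sigma}<1$. Hence
\begin{equation}\label{phi}
\Phi(t,\tau)\le\rho^{\lfloor(t-\tau)/\eps\rfloor},\qquad
\int_{2\eps}^t\Phi(t,\tau)\,d\tau\le\eps\sum_{j\ge0}\rho^j=\frac{\eps}{1-\rho}.
\end{equation}
The first inequality gives $\Phi(t,2\eps)\le e^{-\gamma\sigma(t-3\eps)}$. By Lemma \ref{lem}, the bracket in \eqref{voc} has norm at most $\kappa L\|S_0\|+c_v$. The second inequality then yields \eqref{main}.
\end{pf}

\subsection{Discussion}

We add three comments on the hypotheses and on the origin of the argument.

\medskip\noindent\textbf{R1} The averaging expansion used in \cite{YI} is
\begin{equation}\label{avg}
y=\bar y+\eps Sy_v+\calo(\eps^2),
\end{equation}
where $\bar y$ is the output of the plant without injection. It is guaranteed there on $[0,\infty)$ only for an asymptotically stable closed loop \cite[footnote 2]{YI}, although the main result assumes only boundedness. Our proof never compares two trajectories, so this difficulty does not arise. We also need neither a threshold on $\eps$ nor the normalization $S_0(0)=0$.

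\medskip\noindent\textbf{R2} Assumption \ref{as2} holds for every smooth feedback $u_C(x)$ that keeps the state bounded. Its counterpart in \cite{YI} is a general smoothness convention. That convention enters through \cite[Lemma 1]{YI}, whose proof in \cite[Section III-A]{COM} assumes a uniformly bounded second-order Taylor remainder for $\bar y$. One may instead postulate, in place of Assumption \ref{as2}, that \eqref{avg} holds on $[0,\infty)$ with $\ddot{\bar y}$ bounded. The proof then goes through with another constant $L$: replace $a(t)$ by $\dot{\bar y}(t)$ in the definition of $v$, and observe that $v$ is within $\calo(\eps^2)$ of a constant on the window.

Some condition of this kind is necessary. Take $\dot x=-x+u$, $y=x$, $\mathfrak b=1$ and a smooth $s$. Then $y_v=1$, and Assumption \ref{as1} holds for every bounded $u_C$. Choose one smooth bounded $u_C$ which, for each integer $N\ge2$, coincides with $-s(Nt)$ on arbitrarily long intervals. For $\eps=1/N$ we have $u=0$ on those intervals. The plant and the filter are exponentially stable, so $\hat y_v$ is arbitrarily small at the end of the long ones. Thus $\limsup_{t\to\infty}|\tilde y_v|\ge1$ for every $N$ and every gain.

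\medskip\noindent\textbf{R3} The ingredients have precedents. Subtracting the ripple $\eps Sy_v$ from the output, and expanding signals over the window of the filter, both appear in \cite[Corollary 1 and Proposition 1]{COM}, in connection with the averaged trajectory. Working over a period of the true solution is also the idea behind the time-delay approach to averaging \cite{FRI}. The estimate \eqref{phi} is the scalar case of the classical persistency of excitation argument \cite{SAS}. The simplification comes from applying $\calg$ directly to the exact identity \eqref{doty}.

\section{Unbounded Values of $\gamma\eps$}\label{sec4}

The condition $\gamma>\gamma_\star/\eps$ allows $\kappa\to\infty$, and \cite[Remark R3]{YI} suggests that the accuracy is nearly the same for all such gains. However, in the rescaled time of \cite{YI} the regressor has period $\kappa$, so the constants of the converse Lyapunov theorem depend on $\kappa$. We show that this dependence is real, and then record what remains true uniformly.

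\subsection{A counterexample to uniformity in the gain}

\begin{proposition}\label{pro2}\rm
Consider $\dot x=-x+u$, $y=x$, with $u_C=0$, $\mathfrak b=1$ and $s(\tau)=2\pi\cos2\pi\tau$. Assumptions \ref{as1} and \ref{as2} hold. Let $\omega:=2\pi/\eps$ and $k:=\gamma/\omega=\kappa/(2\pi)$. If $k\ge1$, then for all initial conditions
\begin{equation}\label{low}
\limsup_{t\to\infty}|\tilde y_v(t)|\ge\frac{\omega k^{1/3}/7-1}{1+\omega^2}.
\end{equation}
For the gain $\gamma=\omega^4$, the right-hand side tends to $1/7$ as $\eps\to0$. \fin
\end{proposition}

\begin{pf}
Here $y_v=1$ and $S=\sin\omega t$. The plant and the filter are exponentially stable, so it suffices to treat the periodic solution
\[
y=\frac{\eps\omega}{1+\omega^2}\,(\cos\omega t+\omega\sin\omega t).
\]
It has zero mean, whence $Y=y$ and $r=(\omega\cos\omega t-\sin\omega t)/(1+\omega^2)$. In the variables $\varphi:=\omega t$ and $w:=[1+(1+\omega^2)\tilde y_v]/\omega$, equation \eqref{err} reads
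\[
\frac{dw}{d\varphi}=k\sin\varphi\cos\varphi-k\,w\sin^2\varphi .
\]
Let $\delta:=k^{-1/3}\le1$, and let $M$ be the maximum of $|w|$ on $[2\pi j,2\pi j+\delta]$, for an integer $j\ge2$. Integration over this interval gives
\[
\tfrac12k\sin^2\delta\le2M+\tfrac13k\delta^3M=\tfrac73M .
\]
Since $\sin\delta\ge5\delta/6$, we get $M\ge\frac{25}{168}k^{1/3}\ge k^{1/3}/7$ for every such $j$. Now \eqref{low} follows from $\tilde y_v=(\omega w-1)/(1+\omega^2)$. For $\gamma=\omega^4$ we have $k^{1/3}=\omega$, which gives the last claim.
\end{pf}

\subsection{Bounds for all gains above $\gamma_\star/\eps$}

In the example the large errors occur near the zeros of $S$. Away from these zeros the uniform statement is correct.

\begin{proposition}\label{pro3}\rm
Let Assumptions \ref{as1} and \ref{as2} hold, let $\gamma>\gamma_\star/\eps$ with $\gamma_\star>0$, and put $\rho_\star:=e^{-\gamma_\star\sigma}$.
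\begin{itemize}
\item[(i)] Let $\eta>0$. At every $t\ge2\eps$ with $|S(t)|\ge2\eta$, the bound \eqref{main} holds with $K(\kappa)$ replaced by the gain-independent constant
\[
\frac L\eta+\frac{c_v+L\|s\|/\eta^2}{1-\rho_\star}.
\]
\item[(ii)] If $S_0(\tau)=\sin2\pi\tau$, then \eqref{main} holds at every $t\ge2\eps$ with $K(\kappa)$ replaced by $(c_v+2L\kappa^{1/3})/(1-\rho_\star)$. \fin
\end{itemize}
\end{proposition}

\begin{pf}
By \eqref{voc}, \eqref{phi} and Lemma \ref{lem}, we may replace $K(\kappa)$ by $c_v/(1-\rho_\star)+LJ$, where
\[
J:=\gamma\int_{2\eps}^t\Phi(t,\tau)\,|S(\tau)|\,d\tau .
\]
For $\eta>0$ let $E:=\{\tau\in[2\eps,t]:|S(\tau)|<\eta\}$. Outside $E$ we have $|S|\le S^2/\eta$. Since $\gamma S^2(\tau)\Phi(t,\tau)=\partial_\tau\Phi(t,\tau)$ has integral at most $1$,
\[
J\le\frac1\eta+\gamma\eta\int_E\Phi(t,\tau)\,d\tau .
\]

(i) As $|\dot S|\le\|s\|/\eps$, we have $|S|\ge\eta$ on $[t',t]$, where $t':=t-\eps\eta/\|s\|$. So each $\tau\in E$ satisfies $\tau<t'$ and $\Phi(t,\tau)\le e^{-\kappa\eta^3/\|s\|}\,\Phi(t',\tau)$. Using \eqref{phi} and $ze^{-z}\le1$,
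\[
J\le\frac1\eta+\frac{\kappa\eta\,e^{-\kappa\eta^3/\|s\|}}{1-\rho_\star}
\le\frac1\eta+\frac{\|s\|}{\eta^2(1-\rho_\star)} .
\]

(ii) The set $E$ has measure at most $\eta\eps$ in each period, because $\frac2\pi\arcsin\eta\le\eta$ for $\eta\le1$. Summing over periods as in \eqref{phi} gives $J\le1/\eta+\kappa\eta^2/(1-\rho_\star)$. Now take $\eta=\kappa^{-1/3}$.
\end{pf}

By Propositions \ref{pro2} and \ref{pro3}(ii), the worst-case ultimate error under sinusoidal probing has exactly the order $\eps\kappa^{1/3}$ for large $\kappa$.

\section{Conclusions}\label{sec5}

For bounded trajectories and a bounded Lipschitz nominal input, the convergence theorem of \cite{YI} follows from one estimate on a window of two periods and one explicit integration. The resulting bound is of order $\eps$ for each fixed value of $\gamma\eps$. It cannot be made uniform as $\gamma\eps\to\infty$, so the gain is limited by accuracy even without noise.

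Two questions are not addressed here.
\begin{itemize}
\item As in \cite{YI}, boundedness of the state is a hypothesis. It would be useful to derive it from \eqref{main} when $\hat y_v$ is fed back to the controller.
\item The same window argument may also shorten the analysis of the demodulator for PWM-induced injection in \cite{SUR}.
\end{itemize}

\end{document}
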